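# SHARP ACCURACY CONDITIONS FOR INEXACT HALF-QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robini, Yang, and Zhu proved that bounded half-quadratic iterates converge on Kurdyka–Łojasiewicz (KL) objectives when every inner system is solved to a fixed relative accuracy $\mu<1$. We determine how far this hypothesis can be weakened when the accuracy $\mu_p\in[0,1]$ varies with the iteration. For potentials with locally absolutely continuous derivatives, all bounded sequences converge to stationary points on all KL objectives if and only if the running mean of $\mu_p$ is eventually bounded away from 1. For these potentials, a Łojasiewicz exponent $1/s$ with $s\ge3$, and $\mu_p=1-(p+1)^{-\kappa}$, three guarantees break down at three different thresholds: finite length at $\kappa=1/(s-1)$, convergence at $2/s$, and stationarity of the cluster points at $2s/(3s-2)$. Without absolute continuity, the last threshold drops to $s/(2s-2)$. For potentials that are tame in an o-minimal structure and nondecreasing $\mu_p$, convergence is guaranteed exactly when $1-\mu_p$ eventually dominates every definable function that vanishes at infinity. The lower bounds are explicit examples in dimensions two and three.

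## 1. Introduction

**1.1. Motivations and background.** Regularized reconstruction and robust regression lead to objectives of the form
$$\Theta(x):=\sum_{k=1}^K\theta_k(\|A_kx-a_k\|),\qquad x\in\mathbb R^n.\tag{1.1}$$
As in [1], we assume throughout that each potential $\theta_k$ is *admissible*: it is nondecreasing, nonconstant, continuous on $\mathbb R_+$, and $C^1$ on $(0,\infty)$, and its weight function $\theta_k^\dagger(t):=\theta_k'(t)/t$ is nonincreasing and bounded. We also assume that the matrices $A_k$ attached to strictly increasing potentials have no common nonzero null vector. Then
$$H(x):=\sum_k\theta_k^\dagger(\|A_kx-a_k\|)A_k^TA_k$$
is positive definite, and the surrogate
$$\overline\Theta(x,y):=\Theta(x)+(y-x)^T\nabla\Theta(x)+\tfrac12\|y-x\|^2_{H(x)}$$
majorizes $\Theta(y)$ [2, Propositions 2.4 and 2.6].

The fully half-quadratic (FHQ) algorithm moves from $x$ to the minimizer $\Phi_0(x)$ of $\overline\Theta(x,\cdot)$. Its inexact version may move to any point of
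$$\Phi_\mu(x):=\{y:\|y-\Phi_0(x)\|_{H(x)}^2\le\mu\|x-\Phi_0(x)\|_{H(x)}^2\}.\tag{1.2}$$
For fixed $\mu<1$, Robini, Yang, and Zhu [1] show that the cluster points of a bounded inexact sequence are stationary. If $\Theta$ is a KL function, they show that the sequence has finite length and converges. They therefore require an implementation to keep its accuracies $\mu_p$ uniformly below 1 [1, (7.1)]. We ask which sequences $(\mu_p)_p$ preserve each of these conclusions.

Zoutendijk's argument [3, Section 3.2] gives one stationary cluster point when $\sum_p(1-\mu_p)=\infty$. The convergence theorems of [4, 5] need a uniform angle or sufficient decrease condition. Frankel, Garrigos, and Peypouquet [6] allow variable parameters, but retain uniform sufficient decrease and conclude finite length. The framework of Qiu, Ma, Li, and Milzarek [7] covers non-descent methods in which one parameter scales both the decrease and the displacement, up to additive errors.

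In (1.2), by contrast, a step can be of the order of the gradient while its guaranteed decrease carries the factor $1-\mu_p$. At $\mu_p=1$, the only constraint is that the surrogate does not increase. This is the rule of the generalized EM algorithm, whose iterates can diverge [8].

**1.2. Contributions and organization.** Call a potential *regular* if its derivative is locally absolutely continuous on $(0,\infty)$. This covers all tame potentials, including those listed in [1, Appendix A]. For regular potentials and arbitrary $(\mu_p)_p$, we give necessary and sufficient conditions for convergence and for stationarity of the cluster points. We do so for the whole KL class and for each Łojasiewicz exponent $1/s$.

For $\mu_p=1-(p+1)^{-\kappa}$ with $0<\kappa\le1$, our results give the following exact ranges in which a conclusion holds for all bounded sequences.

| Conclusion | Potentials | Exponent $1/s$, $s\ge3$ | All KL objectives |
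|---|---|---|---|
| Finite length | admissible, or regular | $\kappa<1/(s-1)$ | no $\kappa$ |
| Convergence | regular | $\kappa<2/s$ | no $\kappa$ |
| Stationary cluster points | regular | $\kappa<2s/(3s-2)$ | $\kappa\le2/3$ |
| Stationary cluster points | admissible | $\kappa\le s/(2s-2)$ | $\kappa\le1/2$ |

For $1/(s-1)\le\kappa<2/s$, the iterates converge although their length can be infinite, so the usual finite-length argument cannot apply. We show instead that a transform of the *weights* has finite length. The use of the weights as auxiliary variables is classical [9], as is the use of the majorization gap as a proximal term or to control a gradient [10, 11]. Here the gap replaces sufficient decrease. The last two rows of the table show that this mechanism needs regularity.

Section 3 defines the process, Section 4 gives the argument on the weights, and Section 5 constructs worst-case objectives. Section 6 proves the exact conditions and a sharp rate. Section 7 shows that, for tame potentials and nondecreasing $\mu_p$, the growth of definable functions determines the tolerable inexactness. Section 8 treats nonregular potentials.

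## 2. Notation

We write $\|z\|_H^2:=z^THz$ and $t_+:=\max\{t,0\}$. The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on the running index. The letter $s$ denotes an integer at least 2, and
$$\sigma:=s/(s-2)\qquad(s\ge3).$$

The class $\mathscr C_{\rm KL}$ consists of the objectives (1.1) with the following property. For every stationary point $x$ there is a positive, strictly increasing, concave $C^1$ function $\varphi$ on some interval $(0,t_0)$ such that
$$\varphi'(\Theta(y)-\Theta(x))\,\|\nabla\Theta(y)\|\ge1\quad\text{for all $y$ near $x$ with }\Theta(y)>\Theta(x).\tag{2.1}$$
The class $\mathscr C_s$ is defined by requiring $\varphi(t)\propto t^{1/s}$. A superscript "reg" restricts a class to regular potentials.

Let $\mathcal M$ be an o-minimal structure on the real field. The class $\mathscr C_{\mathcal M}$ consists of the objectives whose potentials are *tame* in $\mathcal M$, that is, definable on each bounded interval. We use three known facts.

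- Objectives in $\mathscr C_{\mathcal M}$ are definable on balls and are KL functions [1, Theorem 6.3].
- If $F$ is positive, definable, and $C^1$ on a bounded open set, there is a positive, strictly increasing, definable $C^1$ function $\varphi$ such that $\|\nabla(\varphi\circ F)\|\ge1$ wherever $F$ is small enough [12, Theorem 1].
- A definable function of one variable is piecewise $C^2$, its derivatives are definable, and it is piecewise strictly monotone or constant, with finitely many pieces (the monotonicity theorem [13]).

As in [1], *piecewise analytic* means that there are finitely many pieces, each extending analytically to a neighborhood of its closure.

## 3. The FHQ process with variable accuracy

Set $g(x):=\|x-\Phi_0(x)\|_{H(x)}=\|\nabla\Theta(x)\|_{H(x)^{-1}}$. The maps $H$, $\Phi_0$, and $g$ are continuous, and
$$\overline\Theta(x,y)=\Theta(x)-\tfrac12g(x)^2+\tfrac12\|y-\Phi_0(x)\|^2_{H(x)}.\tag{3.1}$$
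Consequently,
$$y\in\Phi_{1-e}(x)\iff\overline\Theta(x,y)\le\Theta(x)-\tfrac12e\,g(x)^2.\tag{3.2}$$

**Definition 3.1** (Accuracy schedule)**.** Given $(\mu_p)_{p\in\mathbb N}$ in $[0,1]$, let
$$e_p:=1-\mu_p,\qquad T_p:=1+\sum_{q<p}e_q,\qquad m_p:=\inf_{N\ge1}\Big(\frac1N+T_{p+N}-T_p\Big).$$
We call $(\mu_p)_p$ a *schedule* if $T_p\to\infty$. The infimum defining $m_p$ is then attained and positive. A sequence *follows* the schedule if $x^{(p+1)}\in\Phi_{\mu_p}(x^{(p)})$ for all $p$.

Nothing is lost by requiring $T_p\to\infty$ (see Remark 1). The *power schedule* with exponent $\kappa\in(0,1]$ is given by $e_p=(p+1)^{-\kappa}$. It has $m_p\asymp p^{-\kappa/2}$, and $T_p\asymp p^{1-\kappa}$ if $\kappa<1$, while $T_p\asymp\ln p$ if $\kappa=1$.

**Definition 3.2** (Guarantees)**.** We consider three increasingly strong properties of a sequence:

- (S) $\nabla\Theta(x^{(p)})\to0$;
- (L) the sequence converges to a stationary point;
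- (F) property (L) holds and $\sum_p\|x^{(p+1)}-x^{(p)}\|<\infty$.

A schedule *guarantees* a property on a class if, for every objective in the class, every bounded sequence following the schedule has that property.

By (3.2), the objective does not increase, so boundedness is automatic when $\Theta$ is coercive. For a bounded sequence following a schedule, we write
$$g_p:=g(x^{(p)}),\qquad h_p:=\Theta(x^{(p)})-\lim_q\Theta(x^{(q)}),\qquad\delta_p:=h_p-h_{p+1}.$$
From (1.2), (3.2), and $\sum_pe_p=\infty$, we obtain
$$\delta_p\ge\tfrac12e_pg_p^2,\qquad\|x^{(p+1)}-x^{(p)}\|\lesssim g_p,\qquad\liminf_pg_p=0.\tag{3.3}$$
If some $h_p$ vanishes, then some $g_q$ vanishes and the sequence is constant from index $q$ on. We therefore assume $h_p>0$ in all sufficiency proofs. The next lemma collects standard KL estimates (compare [6, Section 3]).

**Lemma 3.3** (Decay of the objective)**.** *Let $\Theta\in\mathscr C_{\rm KL}$, and consider a bounded sequence following a schedule. There is a concave increasing function $\varphi$ with $\varphi(0^+)=0$, definable if $\Theta\in\mathscr C_{\mathcal M}$, such that the following hold for large $p$.*

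(i) *The numbers $\nu_p:=1/\varphi'(h_p)$ are nonincreasing, and $\sum_p\delta_p/\nu_p$ and $\sum_pe_p\nu_p$ converge.*

(ii) $e_p\|x^{(p+1)}-x^{(p)}\|\lesssim\varphi(h_p)-\varphi(h_{p+1})$.

(iii) $h_p=o(1/T_p)$.

(iv) *If $\Theta\in\mathscr C_s$, one can take $\varphi(t)\propto t^{1/s}$. Moreover, $h_p\lesssim T_p^{-\sigma}$ if $s\ge3$, and $h_p\lesssim\exp(-cT_p)$ for some $c>0$ if $s=2$.*

*Proof.* The cluster set is compact and $\Theta$ is constant on it. At nonstationary points, (2.1) holds with a multiple of $t^{1/s}$ for any $s$. Take a finite cover, add the corresponding functions $\varphi$, subtract $\varphi(0^+)$, and rescale. This gives $\nu_p\le g_p$ for large $p$.

In the tame case, apply instead the second fact of Section 2 to $\Theta-\lim_q\Theta(x^{(q)})$, on the part of a large ball where it is positive. The derivative of the resulting $\varphi$ is monotone near zero. Hence either $\varphi$ is concave there, or $\varphi'$ is bounded and $\varphi$ can be replaced by a linear function.

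Concavity shows that $\nu_p$ is nonincreasing and, with (3.3), that
$$\varphi(h_p)-\varphi(h_{p+1})\ge\delta_p/\nu_p\ge\tfrac12e_pg_p\ge\tfrac12e_p\nu_p.$$
This proves (i) and (ii). By (i), $\nu_pT_p$ is bounded and $h_p\le\nu_p\sum_{q\ge p}\delta_q/\nu_q=o(\nu_p)$, which proves (iii).

In case (iv), $\delta_p\gtrsim e_ph_p^{2-2/s}$. This gives $h_{p+1}\le(1-ce_p)h_p$ if $s=2$, and $h_{p+1}^{-1/\sigma}-h_p^{-1/\sigma}\gtrsim e_p$ if $s\ge3$. The stated bounds follow. □

## 4. Convergence without sufficient decrease

A long step may leave the objective unchanged, but then it also leaves the surrogate unchanged. Lemma 4.1 quantifies this, and Proposition 4.3 derives two convergence tests. Let
$$D(x,y):=\overline\Theta(x,y)-\Theta(y)\ge0.$$
Every sequence following a schedule satisfies $D(x^{(p)},x^{(p+1)})\le\delta_p$, even when $\mu_p=1$.

**Lemma 4.1** (The gap controls the surrogate)**.**

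(i) *If $D(x,y)=0$, then $\overline\Theta(x,\cdot)=\overline\Theta(y,\cdot)$.*

(ii) *If the potentials are regular, there is a continuous map $\lambda:\mathbb R^n\to\mathbb R^K$ such that*
$$\|\lambda(y)-\lambda(x)\|^2\le4D(x,y)\quad\text{for all }x,y,\tag{4.1}$$
*and such that $\lambda(x)=\lambda(y)$ implies $\overline\Theta(x,\cdot)=\overline\Theta(y,\cdot)$.*

*Proof.* Let $\xi_k(x):=\|A_kx-a_k\|^2$ and $w_k(t):=\theta_k^\dagger(\sqrt t)$, extended continuously to zero. The concave function $t\mapsto\theta_k(\sqrt t)$ has derivative $w_k/2$. The surrogate at $x$ is obtained by replacing this function with its tangent at $\xi_k(x)$. Thus
$$D(x,y)=\frac12\sum_k\int_{J_k}|w_k(\xi_k(x))-w_k(t)|\,dt,\tag{4.2}$$
where $J_k$ is the interval between $\xi_k(x)$ and $\xi_k(y)$. If $D(x,y)=0$, each $w_k$ is constant on $J_k$, so the tangents at the two ends of $J_k$ coincide. This proves (i).

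For (ii), define
$$\Lambda_k(t):=\int_0^t\min\{1,-w_k'\},\qquad\lambda_k(x):=\Lambda_k(\xi_k(x)).$$
For almost every $t\in J_k$,
$$|w_k(\xi_k(x))-w_k(t)|\ge|\Lambda_k(t)-\lambda_k(x)|\ge|\Lambda_k(t)-\lambda_k(x)|\,\Lambda_k'(t).$$
The right-hand side has integral $\frac12(\lambda_k(y)-\lambda_k(x))^2$ over $J_k$, which gives (4.1).

If $\lambda(x)=\lambda(y)$, then $w_k'=0$ almost everywhere on $J_k$. By regularity, $w_k$ is constant on $J_k$, so $D(x,y)=0$ and (i) applies. □

**Lemma 4.2** (Comparison of two iterates)**.** *Consider a bounded sequence following a schedule, and let $p_j,q_j\to\infty$. Suppose that $D(x^{(p_j)},x^{(q_j)})\to0$, or that the potentials are regular and $\lambda(x^{(p_j)})-\lambda(x^{(q_j)})\to0$. Then*
$$\Phi_0(x^{(p_j)})-\Phi_0(x^{(q_j)})\to0\quad\text{and}\quad g_{p_j}-g_{q_j}\to0.$$

*Proof.* Every cluster point $(x,y)$ of the pairs satisfies $\Theta(x)=\Theta(y)$. By Lemma 4.1, it also satisfies $\overline\Theta(x,\cdot)=\overline\Theta(y,\cdot)$. Hence $\Phi_0(x)=\Phi_0(y)$, and (3.1) gives $g(x)=g(y)$. The result follows by compactness. □

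**Proposition 4.3** (Two convergence tests)**.** *Suppose the potentials are regular, and consider a bounded sequence following a schedule.*

(i) *If $\sum_p\sqrt{\delta_p}<\infty$, then* (L) *holds.*

(ii) *If $h_p/m_p\to0$, then* (S) *holds.*

*Proof.* (i) By (4.1), $(\lambda(x^{(p)}))_p$ has finite length. Lemma 4.2 then shows that $(\Phi_0(x^{(p)}))_p$ and $(g_p)_p$ are Cauchy sequences. Since $\liminf_p g_p=0$, we have $g_p\to0$ and thus $x^{(p)}-\Phi_0(x^{(p)})\to0$. So the iterates converge, and their limit is stationary.

(ii) Suppose $g_p\ge2\eta>0$ for infinitely many $p$, and restrict $p$ to these indices. Set $N_p:=\lceil(h_pm_p)^{-1/2}\rceil$, so that $N_ph_p\to0$. For $p\le q\le p+N_p$, (4.1) and the Cauchy–Schwarz inequality give
$$\|\lambda(x^{(q)})-\lambda(x^{(p)})\|\le2\sqrt{N_ph_p}\to0.$$
By Lemma 4.2, $g_q\ge\eta$ for all these $q$ once $p$ is large. Summing (3.3) yields $T_{p+N_p}-T_p\le2h_p/\eta^2$. Therefore
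$$m_p\le\sqrt{h_pm_p}+2h_p/\eta^2=o(m_p),$$
a contradiction. □

## 5. Worst-case objectives

Our examples are perturbations of Huber regression. In each of them, one coordinate descends slowly while the inexactness is used to move the other.

**5.1. Construction.**

**Definition 5.1** (Profile)**.** A *profile* is a convex $C^1$ function $f$ on $\mathbb R_+$ such that $f(0)=f'(0)=0$ and $f'$ is positive on $(0,\infty)$, $\frac13$-Lipschitz, and constant on $[1,\infty)$. We use two particular kinds.

- A *power profile of degree $s$* equals $cu^s/s$ on $[0,1]$, where $0<c\le1/(3s-3)$.
- The *staircase profile* of a nondecreasing sequence $(\tau_i)_{i\ge1}$ with $\tau_1\ge4$ has $f'=r_i/(9\tau_i)$ on $[r_i/3,r_i]$, where $r_i:=4^{-i}$. Its derivative is affine between these intervals, with slope at most $4/(3\tau_i)$, and constant beyond $r_1$.

Let $\vartheta_0$ be the Huber function, so $\vartheta_0(0)=0$ and $\vartheta_0'(t)=\min\{t,1\}$. Given a profile, set
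$$\vartheta_\pm(t):=\vartheta_0(t)\pm f((t-2)_+).$$
All three functions are regular and strictly increasing to infinity. They are admissible because $t\vartheta''(t)\le\vartheta'(t)$ almost everywhere and their weights are at most 1. The functions $\vartheta_0$ and $\vartheta_+$ are convex.

For $\epsilon\in\{+,0,-\}$, let
$$U_\epsilon(u):=\vartheta_\epsilon(|u-2|)+\vartheta_\epsilon(|u+2|)-3.$$
On $[-1,1]$ we have $U_0=0$ and $U_\pm(u)=\pm f(|u|)$. Up to additive constants, the following are coercive objectives of the form (1.1):
$$\Theta_1:=U_+(u)+U_0(v),\qquad\Theta_2:=U_+(u)+U_-(v),\qquad\Theta_3:=U_+(u)+\tfrac12v^2.$$
Their matrices are diagonal, $H=\operatorname{diag}(\alpha(u),\beta(v))$. On $[-1,1]^2$ we have $1\le\alpha\le2$ and $\frac23\le\beta\le2$.

**Lemma 5.2** (KL property of the examples)**.** *Let $Q$ be a $C^1$ function such that $Q-Q(v^*)\le\|\nabla Q\|^2$ near each of its stationary points $v^*$. Then $U_+(u)+Q(v)$ satisfies (2.1) at every stationary point, with $\varphi(t)\propto t^{1/s}$ if $f$ is a power profile of degree $s$. This applies to $\Theta_1$, $\Theta_2$, and $\Theta_3$.*

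*Proof.* The stationary points have the form $(0,v^*)$. If a nearby point has excess value $t>0$, then $f(|u|)\ge t/2$ or $Q(v)-Q(v^*)\ge t/2$. So (2.1) holds with $\varphi(t)=2f^{-1}(t/2)+\sqrt{8t}$. For a power profile, $\varphi'(t)\lesssim t^{1/s-1}$ near zero.

On $[0,3]$ we have $U_0'(v)=(v-1)_+$ and $U_-'(v)=(v-1)_+-f'(v)$, and both derivatives are positive beyond 3. Thus the stationary set of $U_0$ is $[-1,1]$. The stationary points of $U_-$ are the local maximizer 0 and the two points $\pm(1+f'(1))$, near which $U_-''=1$. The hypothesis on $Q$ follows in both cases, and it is clear for $v^2/2$. □

The slow coordinate starts from some $u_{p_0}\in(0,1]$ and obeys
$$u_{p+1}=u_p-\zeta_pf'(u_p)/\alpha(u_p),\qquad\zeta_p\in[0,1].\tag{5.1}$$
The exact FHQ step corresponds to $\zeta_p=1$. We set $Z_p:=1+\sum_{p_0\le q<p}\zeta_q$.

**Lemma 5.3** (Slow descent)**.** *The sequence (5.1) is positive and nonincreasing, and it tends to zero if $Z_p\to\infty$. Moreover:*

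(i) *If $0<r\le u_{p_0}$ and $9f'(r)Z_p\le r$, then $u_p\ge r/2$.*

(ii) *For a power profile of degree $s\ge3$, $u_p\ge\frac12\min\{u_{p_0},(9cZ_p)^{-1/(s-2)}\}$. In particular, $f'(u_p)\gtrsim Z_p^{-(\sigma+1)/2}$.*

(iii) *For a power profile of degree 2, $u_p\ge u_{p_0}\exp(-2cZ_p)$.*

(iv) *For a staircase profile, if $r_i\le u_{p_0}$ and $Z_p\le\tau_i$, then $f'(u_p)\ge r_i/(9\tau_i)$ and $f(u_p)\ge r_i^2/(54\tau_i)$.*

*Proof.* Since $f'(u)\le u/3$, we have $u_{p+1}\ge(1-\zeta_p/3)u_p$. A positive limit forces $\sum_p\zeta_p<\infty$.

For (i), the first iterate not exceeding $r$ is at least $2r/3$. The later decrements up to time $p$ total at most $f'(r)Z_p\le r/9$. Items (ii) and (iv) follow from (i), and (iii) follows from $1-c\zeta_p\ge\exp(-2c\zeta_p)$. □

*Remark* 1. Taking $\zeta_p=e_p$ and $v_p=0$ gives steps in $\Phi_{\mu_p}$, because the squared error is $(1-e_p)^2g_p^2$. If $\sum_pe_p<\infty$, these iterates converge to a nonstationary point. Thus $T_p\to\infty$ is necessary for (S) on every class considered here.

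**5.2. Drift along a valley.**

**Lemma 5.4** (Drift)**.** *Let $\zeta_p\in[e_p,1]$, and let $(u_p)_p$ obey (5.1) with $p_0=0$ and $u_0=1$. If*
$$\sum_p\sqrt{\zeta_p(1-\zeta_p)}\,f'(u_p)=\infty,\tag{5.2}$$
*then $\Theta_1$ has a bounded divergent sequence following the schedule.*

*Proof.* Set $v_0:=0$ and $v_{p+1}:=v_p\pm\ell_p$, where
$$\ell_p:=f'(u_p)\sqrt{\frac{\zeta_p(1-\zeta_p)}{\alpha(u_p)\beta(v_p)}}\le\frac14.$$
As long as $|v_p|\le1$, we have $g_p^2=f'(u_p)^2/\alpha(u_p)$, and the squared error in (1.2) is
$$(1-\zeta_p)^2g_p^2+\zeta_p(1-\zeta_p)g_p^2=(1-\zeta_p)g_p^2\le\mu_pg_p^2.$$
Move right until $v_p>\frac12$, then left until $v_p<-\frac12$, and repeat. Then $|v_p|\le\frac34$ for all $p$, and (5.2) ensures that every sweep is completed. □

When $\zeta_p>0$, a drift step minimizes the surrogate along a descent direction. It is therefore one conjugate gradient iteration with a suitable preconditioner depending on $p$.

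**Lemma 5.5** (Choice of $\zeta_p$ on a block)**.** *Let $I$ be a set of $N$ indices with $\sum_Ie_p\le\tau\le N/4$, and set $\zeta_p:=\max\{e_p,\tau/N\}$ on $I$. Then*
$$\sum_I\zeta_p\le2\tau\quad\text{and}\quad\sum_I\sqrt{\zeta_p(1-\zeta_p)}\ge\tfrac13\sqrt{N\tau}.$$

*Proof.* The first bound is clear. At most $2\tau\le N/2$ indices have $e_p>\frac12$, and the others satisfy $\zeta_p(1-\zeta_p)\ge\tau/(2N)$. □

**5.3. Excursions along a level curve.** The next lemma explains the quantity $m_p$: it bounds the loss of objective value needed to leave the vicinity of a saddle point and return.

**Lemma 5.6** (Excursion)**.** *Consider $\Theta_2$. Let $x^{(p)}=(u_p,0)$ with $0<u_p\le\rho\le\frac14$, and suppose that*
$$m_p\le2^{-7}\min\{1,f(u_p)/\rho^2\}.\tag{5.3}$$
*Then finitely many steps following the schedule lead from $x^{(p)}$, through a point with $v=\rho$, to a point $(u,0)$ with $0<u\le u_p$.*

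*Proof.* Put $h:=f(u_p)$, and let $N$ attain the infimum defining $m_p$. We take $\lfloor N/2\rfloor$ steps with $v$-increment $d=\rho/\lfloor N/2\rfloor$, followed by as many steps with the opposite increment. At each step, $|d|\le3\rho/N\le3\rho m_p$, and the current value $e$ of $1-\mu$ is at most $m_p$.

We show by induction that $0<u\le1$ and $h/2\le f(u)-f(v)\le h$. These conditions imply $v<u\le2\rho$, because $f(u)\le2f(\rho)\le f(2\rho)$. Hence $b:=f'(u)$ satisfies
$$h/(4\rho)\le f(u)/u\le b\le2\rho/3.$$
By (5.3), $|d|\le b/7$. Define
$$\omega:=4eb+6d^2/b\le b/4,\qquad\Delta:=\big(d\,f'(v)/b-\omega,\ d\big).$$
Since $\nabla\Theta_2=(b,-f'(v))$ and $0\le f'(v)\le b$, we have
$$\Delta^T\nabla\Theta_2=-b\omega,\qquad\|\Delta\|^2\le3d^2+2\omega^2\le b\omega,\qquad g^2\le4b^2.$$
The step $\Delta$ decreases the surrogate by at least
$$b\omega-3d^2-2\omega^2\ge\tfrac12b\omega-3d^2=2eb^2\ge\tfrac12eg^2,$$
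so it follows the schedule by (3.2). It changes $u$ by at most $b/2\le u/6$, so $u$ remains in $(0,1]$.

The gradient is $\frac13$-Lipschitz on $[0,1]^2$. The step therefore decreases $\Theta_2$ by at most
$$b\omega+\tfrac16\|\Delta\|^2\le\tfrac76b\omega\le3e\rho^2+63\rho^2/N^2.$$
The accumulated decrease is at most $63\rho^2m_p<h/2$, which completes the induction. At the end, $v=0$ and $f(u)\le h$, so $u\le u_p$. □

## 6. Exact conditions on the accuracy

We now combine the tests of Section 4 with the examples of Section 5. No monotonicity of the schedule is assumed in Theorems 6.1 and 6.2.

**6.1. Convergence.**

**Theorem 6.1** (Convergence to a stationary point)**.** *A schedule guarantees* (L)

(i) *on $\mathscr C^{\rm reg}_{\rm KL}$ if and only if $\liminf_pT_p/p>0$;*

(ii) *on $\mathscr C^{\rm reg}_s$, $s\ge3$, if and only if $\sum_{p\ge1}(pT_p^\sigma)^{-1/2}<\infty$;*

(iii) *on $\mathscr C^{\rm reg}_2$ if and only if $T_p/\ln p\to\infty$.*

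*Each condition is already necessary for coercive objectives on $\mathbb R^2$ with convex potentials, which are piecewise polynomial in cases* (ii) *and* (iii).

*Proof. Sufficiency.* By Proposition 4.3(i), it suffices to show that $\sum_p\sqrt{\delta_p}<\infty$.

In case (i), the partial sums of $(e_p)_p$ grow linearly and $(\nu_p)_p$ is nonincreasing. Summation by parts and Lemma 3.3(i) therefore give $\sum_p\nu_p<\infty$. We conclude from $2\sqrt{\delta_p}\le\nu_p+\delta_p/\nu_p$.

In the other two cases, we use
$$\sum_{p\le q<2p}\sqrt{\delta_q}\le\sqrt{ph_p}\tag{6.1}$$
with $p=2^j$. By Lemma 3.3(iv), these bounds are summable in $j$. This follows from Cauchy condensation in case (ii), and from $h_p\lesssim p^{-2}$ in case (iii).

*Necessity in* (ii). Take a power profile of degree $s$. Let $I_j:=\{p:2^j\le T_p<2^{j+1}\}$ and $N_j:=|I_j|$, so that $\sum_{I_j}e_p\le2^{j+1}$. A sum of $N_j$ distinct terms $p^{-1/2}$ is at most $2\sqrt{N_j}$. Hence, if the series in (ii) diverges,
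$$\sum_j\sqrt{N_j}\,2^{-j\sigma/2}=\infty.$$
The blocks with $N_j<2^{j+3}$ contribute a finite amount, because $\sigma>1$. On these blocks, set $\zeta_p=e_p$. On the others, apply Lemma 5.5 with $\tau=2^{j+1}$.

Then $Z_p\lesssim2^j$ on $I_j$, so $f'(u_p)\gtrsim2^{-j(\sigma+1)/2}$ there. Each block of the second kind contributes at least a constant times $\sqrt{N_j}\,2^{-j\sigma/2}$ to (5.2). Lemma 5.4 gives a divergent sequence.

*Necessity in* (i) *and* (iii). If either condition fails, we can choose $0=P_0<P_1<\cdots$ such that, for $i\ge1$,
$$P_i\ge2P_{i-1},\qquad T_{P_i}\ge2T_{P_{i-1}},\qquad P_i\ge16^iT_{P_i}.$$
In case (iii), we can also require $T_{P_i}\le B\ln P_i$ for a constant $B$.

Apply Lemma 5.5 on $P_{i-1}\le p<P_i$ with $\tau=T_{P_i}$. Then $Z_{P_i}\le5T_{P_i}$, and the $i$th block contributes at least a constant times
$$\sqrt{P_iT_{P_i}}\;f'(u_{P_i})\tag{6.2}$$
to (5.2).

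In case (i), take the staircase profile with $\tau_i=5T_{P_i}$, for which $f'(u_{P_i})\gtrsim4^{-i}/T_{P_i}$. In case (iii), take a power profile of degree 2 with $c\le1/(20B)$, for which $f'(u_{P_i})\gtrsim P_i^{-1/2}$. In both cases (6.2) is bounded away from zero, so Lemma 5.4 applies. □

*Remark* 2. For nondecreasing schedules, condition (i) is equivalent to $\sup_p\mu_p<1$, so the hypothesis of [1] is necessary on the KL class. For general schedules, only the running mean matters. For example, consider a randomized inner solver that never increases the surrogate, and whose accuracy has conditional expectation at most $\bar\mu<1$ given the past. It satisfies (i) almost surely, by the strong law for bounded martingale differences.

**6.2. Stationarity of the cluster points.**

**Theorem 6.2** (Vanishing of the gradient)**.** *A schedule guarantees* (S)

(i) *on $\mathscr C^{\rm reg}_{\rm KL}$ if and only if $\liminf_pT_pm_p>0$;*

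(ii) *on $\mathscr C^{\rm reg}_s$, $s\ge3$, if and only if $T_p^\sigma m_p\to\infty$;*

(iii) *on $\mathscr C^{\rm reg}_2$ if and only if $\exp(cT_p)\,m_p\to\infty$ for every $c>0$.*

*Each condition is already necessary for coercive objectives on $\mathbb R^2$ with exactly three stationary points.*

*Proof.* Each condition gives $h_p/m_p\to0$ by Lemma 3.3. Sufficiency thus follows from Proposition 4.3(ii).

For necessity, we use $\Theta_2$ and start from $(\rho,0)$. We follow (5.1) with $\zeta_p=e_p$ and $v_p=0$ until (5.3) holds, perform an excursion, and repeat. The gradient has norm at least $f'(\rho)$ whenever $v=\rho$. It therefore suffices to choose $f$ and $\rho$ so that (5.3) is eventually reached from every time $p_0$ and every $u_{p_0}\in(0,\rho]$. Note that $Z_p\le T_p$.

(i) Choose increasing $P_i$ with $T_{P_i}\ge4$ and $T_{P_i}m_{P_i}\le r_i^3$. Take $\rho=\frac14$ and the staircase profile with $\tau_i=T_{P_i}$. For large $i$, Lemma 5.3(iv) gives $m_{P_i}\le54r_if(u_{P_i})$, which implies (5.3).

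(ii) Suppose $T_p^\sigma m_p\le B$ infinitely often, and take a power profile of degree $s$. By Lemma 5.3(ii), $f(u_p)\ge c'T_p^{-\sigma}$ for large $p$, where $c'>0$ depends only on the profile. Any $\rho\le\frac14$ with $\rho^2\le2^{-7}c'/B$ works.

(iii) Suppose $m_p\le B\exp(-c_0T_p)$ infinitely often. Take $\rho=\frac14$ and a power profile of degree 2 with $c\le c_0/5$. By Lemma 5.3(iii), $m_p/f(u_p)\to0$ along these indices. □

These sequences diverge although the stationary set is finite. Hence, when the condition fails, the convergence result for level-discrete stationary sets [1, Theorem 4.9(i)] fails as well.

**6.3. Length and rate.**

**Theorem 6.3** (Finite length)**.** *Let $s\ge3$. A nondecreasing schedule guarantees* (F) *on $\mathscr C_s$ if and only if*
$$\sum_pT_p^{-(\sigma+1)/2}<\infty.\tag{6.3}$$
*The condition is already necessary for convex piecewise polynomial potentials.*

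*Proof.* The numbers $1/e_p$ are finite and nondecreasing. For any sequence $(t_p)_p$ decreasing to zero,
$$\sum_{p\ge p_0}\frac{t_p-t_{p+1}}{e_p}=\frac{t_{p_0}}{e_{p_0}}+\sum_{p>p_0}t_p\Big(\frac1{e_p}-\frac1{e_{p-1}}\Big),$$
so this sum is monotone in $(t_p)_p$. By Lemma 3.3, the remaining length is at most a constant times its value at $t_p=\varphi(h_p)\lesssim T_p^{-1/(s-2)}$. For $t_p=T_p^{-1/(s-2)}$, we have $t_p-t_{p+1}\lesssim e_pT_p^{-(\sigma+1)/2}$. Thus (6.3) implies finite length, and the limit is stationary by (3.3).

Suppose now that (6.3) fails, which forces $e_p\to0$. Take $\Theta_3$ with a power profile of degree $s$, and start from $(1,0)$. Let $u_p$ obey (5.1) with $\zeta_p=e_p$, and write $b_p:=f'(u_p)$. Give $v_p$ alternating signs, with
$$v_{p+1}^2:=(1-e_p)\big(v_p^2+e_pb_p^2/\alpha(u_p)\big).$$
The squared error is $(1-e_p)^2b_p^2/\alpha(u_p)+v_{p+1}^2=\mu_pg_p^2$, so this sequence follows the schedule.

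At some large index, $e_p\le\frac12$ and $v_p^2\ge\eta b_p^2$ for some $\eta\in(0,\frac14]$. The latter inequality persists, because
$$v_{p+1}^2\ge(1-e_p)\eta b_p^2+e_pb_p^2/4\ge\eta b_{p+1}^2.$$
Hence $|v_{p+1}-v_p|\ge|v_p|\gtrsim T_p^{-(\sigma+1)/2}$, and the length is infinite. □

Substituting the power schedule into Theorems 6.1–6.3 gives the first three rows of the table in Section 1.2. The next result shows how the rate $O(p^{-1/(s-2)})$ of [1, Theorem 6.9] deteriorates, including in the range where the length can be infinite.

**Theorem 6.4** (Sharp convergence rate)**.** *Let $s\ge3$ and $0<\kappa<2/s$, and let $\Theta\in\mathscr C_s$ have piecewise analytic potentials. Every bounded sequence following the power schedule converges to a stationary point $x^*$, with*
$$\|x^{(p)}-x^*\|\lesssim p^{-\upsilon},\qquad\upsilon:=\frac{2-\kappa s}{2s-4}.$$
*Some such objective and sequence satisfy $\|x^{(p)}-x^*\|\asymp p^{-\upsilon}$.*

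*Proof.* Convergence follows from Theorem 6.1. Since $h_p\lesssim p^{-(1-\kappa)\sigma}=p^{-1-2\upsilon}$, (4.1) and (6.1) give $\|\lambda(x^{(p)})-\lambda(x^*)\|\lesssim p^{-\upsilon}$.

The stationarity of $x^*$ yields
$$H(x)(x^*-\Phi_0(x))=\sum_k\big(w_k(\xi_k(x))-w_k(\xi_k(x^*))\big)A_k^T(A_kx^*-a_k).$$
The terms with $\xi_k(x^*)=0$ vanish. For the others, $w_k$ is Lipschitz near $\xi_k(x^*)$, so its increments there are at most a constant times those of $\Lambda_k$. Hence $\|x^*-\Phi_0(x^{(p)})\|\lesssim p^{-\upsilon}$.

Next, (3.1) and $\overline\Theta(x^{(p)},x^*)\ge\Theta(x^*)$ give
$$g_p^2\le2h_p+\|x^*-\Phi_0(x^{(p)})\|^2_{H(x^{(p)})}\lesssim p^{-2\upsilon}.$$
The upper bound follows from the triangle inequality.

For the lower bound, use the steps of Lemma 5.4 with $\zeta_p=e_p$ and a power profile of degree $s$. By Theorem 6.1, $\sum_p\ell_p<\infty$. We may therefore keep the sign fixed once the tail of this series is below $\frac14$. Lemma 5.3(ii) gives $\ell_p\gtrsim p^{-1-\upsilon}$ for $p\ge1$, so $|v_p-\lim_qv_q|\gtrsim p^{-\upsilon}$ for large $p$. □

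## 7. Tame potentials

At fixed accuracy, all the o-minimal structures considered in [1] yield the same guarantee (F). With variable accuracy, the guarantee depends on the structure.

**Theorem 7.1** (Definable growth and accuracy)**.** *Let $\mathcal M$ be an o-minimal structure on the real field. For a nondecreasing schedule, the following are equivalent:*

(i) *it guarantees* (F) *on $\mathscr C_{\mathcal M}$;*

(ii) *it guarantees* (L) *on $\mathscr C_{\mathcal M}$;*

(iii) *for every $\mathcal M$-definable function $\gamma$ tending to zero at $+\infty$, we have $e_p\ge\gamma(p)$ for all large $p$.*

*Proof.* Clearly (i) implies (ii).

Assume (iii). The choice $\gamma(t)=t^{-1/2}$ gives $T_p\gtrsim\sqrt p$, so $h_p\le p^{-1/2}$ eventually by Lemma 3.3(iii). The choice $\gamma(t)=\varphi(t^{-1/2})^{1/2}$ then gives $e_p\ge\varphi(h_p)^{1/2}$ eventually. By Lemma 3.3(ii),
$$\|x^{(p+1)}-x^{(p)}\|\lesssim\frac{\varphi(h_p)-\varphi(h_{p+1})}{\varphi(h_p)^{1/2}}\le2\big(\varphi(h_p)^{1/2}-\varphi(h_{p+1})^{1/2}\big).$$
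Together with (3.3), this proves (i).

Suppose (iii) fails, so that $0<e_P<\gamma(P)$ for infinitely many $P$. By the monotonicity theorem, $\gamma$ is eventually positive, continuous, and strictly decreasing. Let $\psi$ be the inverse of $\sqrt\gamma$, defined near $0^+$, and set
$$f(r):=r^3/\psi(r/2)\quad\text{for small }r>0.$$
This function is definable, positive, and $o(r^2)$. The monotonicity theorem and l'Hôpital's rule give $f'(0^+)=f''(0^+)=0$. Also, $f''$ has constant sign near zero, and this sign is positive because $f>0$. Extending $f$ affinely beyond a small radius therefore gives a definable profile, and $\Theta_1\in\mathscr C_{\mathcal M}$. By convexity, $f'(r)\le f(2r)/r=8r^2/\psi(r)$ for small $r$.

Take $\zeta_p=e_p$ and $u_0=1$ in (5.1). For a large $P$ with $e_P<\gamma(P)$, put $r:=\sqrt{\gamma(P)}$. Since $Z_P\le2P=2\psi(r)$, Lemma 5.3(i) gives $u_P\ge r/2$. For $p\ge P$ we have $e_p\le r^2\le\frac12$, so
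$$\sum_{p\ge P}\sqrt{e_p(1-e_p)}\,f'(u_p)\ge\frac1{2r}\sum_{p\ge P}(u_p-u_{p+1})\ge\frac14.$$
As $P$ can be arbitrarily large, (5.2) holds. By Lemma 5.4, (ii) fails. □

**Corollary 7.2** (Two growth scales)**.** *For a nondecreasing schedule, the conditions of Theorem 7.1 hold if and only if*

(i) *$1-\mu_p\ge p^{-1/j}$ eventually for every integer $j\ge1$, when $\mathcal M$ is $\mathbb R_{\rm alg}$ or $\mathbb R_{\rm an}$;*

(ii) *$1-\mu_p\ge1/\ln_jp$ eventually for every iterated logarithm $\ln_j$, when $\mathcal M$ is $\mathbb R_{\rm an,exp}$ or one of the Pfaffian closures $\mathrm{Pf}(\mathbb R_{\rm an^*})$ and $\mathrm{Pf}(\mathbb R_{\mathcal G})$ used in [1, Section 6.3].*

*Proof.* The displayed functions are definable in the respective structures, so the conditions are necessary. Conversely, every definable function is eventually bounded by a power in case (i) [13], and by an iterate of the exponential in case (ii) [14, 15]. Apply these bounds to the inverse of $1/\gamma$. □

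## 8. Nonregular potentials

Admissibility allows weight functions of Cantor type, which the map $\lambda$ of Lemma 4.1 does not detect. We show that they change the threshold for (S).

**Theorem 8.1** (Stationarity for all admissible potentials)**.** *The power schedule with exponent $\kappa\in(0,1]$ guarantees* (S)

(i) *on $\mathscr C_s$, $s\ge3$, if and only if $\kappa\le s/(2s-2)$;*

(ii) *on $\mathscr C_{\rm KL}$ if and only if $\kappa\le\frac12$.*

*Proof. Sufficiency.* In both cases, Lemma 3.3 gives $h_p\lesssim e_p$. Since $D(x^{(p)},x^{(p+1)})\le\delta_p\to0$, Lemma 4.2 gives $g_{p+1}-g_p\to0$.

Suppose $g_p\ge2\eta>0$ infinitely often. For each $N$, there are then arbitrarily large $p$ such that $g_q\ge\eta$ for $p\le q<p+N$. By (3.3), $h_p\ge\frac12\eta^2Ne_{p+N}$ at these indices. Since $N$ is arbitrary, this contradicts $h_p\lesssim e_p$.

*Necessity.* As $s/(2s-2)\to\frac12$, it suffices to treat (i). We may assume $\kappa<1$, because a sequence following one power schedule also follows those with larger exponents. The inequality $\kappa>s/(2s-2)$ gives
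$$\kappa>\tfrac12\quad\text{and}\quad\kappa>(1-\kappa)\sigma.\tag{8.1}$$

*The objective.* Let $\varepsilon_0=1$ and $0<\varepsilon_i\le\varepsilon_{i-1}/3$, with the $\varepsilon_i$ to be chosen later. Build a Cantor set in $[0,1]$ by keeping, at stage $i$, the two end subintervals of length $\varepsilon_i$ of each previous interval. Let $\chi$ be its continuous distribution function, which increases by $2^{-i}$ on each stage-$i$ interval. For $v\in[\varepsilon_{i+1},\varepsilon_i]$, we have $\chi(v)\ge2^{-i-1}\ge v/2$.

Define an admissible potential by $\theta(0)=0$ and $\theta^\dagger(t)=2-\chi(t-9)$, and set
$$Q(v):=\theta(|v-9|)+\theta(|v+9|)-2\theta(9).$$
On $[0,9]$ we have $Q'(v)=4v-(v+9)\chi(v)$. This derivative is negative on $(0,1]$ and equals $3v-9$ on $[1,9]$, and $Q'$ is positive beyond 9. So the stationary points of $Q$ are the local maximizer 0 and the minimizers $\pm3$, near which $Q''=3$.

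Fix a power profile of degree $s$. By Lemma 5.2, the coercive objective
$$\Theta_4(u,v,z):=U_+(u)+Q(v)+\tfrac12z^2$$
belongs to $\mathscr C_s$. We start from $(1,0,0)$ and keep $u$ and $v$ in $[0,1]$. In this range, $-10\le Q\le0$, $|Q'|\le10$, and the weight of the $v$-coordinate is at least 2. Descent then gives $z^2\le21$ and $g^2\le100$. Write $W:=Q(v)+z^2/2$.

At widely separated times $P_i$, we perform a charging phase followed by a crossing phase. At all other times, we take $\zeta_p=e_p$ in (5.1) and $v_{p+1}=z_{p+1}=0$, which follows the schedule.

*Charging.* For $L_i:=\lceil P_i^{1-\kappa}\rceil$ steps, keep $v=0$, take $\zeta_p=1$, and set
$$z_{p+1}^2:=\mu_pg_p^2=(1-e_p)\big(z_p^2+f'(u_p)^2/\alpha(u_p)\big).$$
These steps follow the schedule, since only the $z$-coordinate is inexact.

By (8.1), we can require $L_ie_{P_i}\le\frac12$. We also require $L_i\ge2L_{i-1}$. During the phase, $Z_p\lesssim L_i$, and the product of the factors $1-e_p$ is at least $\frac12$. By Lemma 5.3(ii), the phase ends with
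$$W\ge c_1L_i^{-\sigma},\tag{8.2}$$
where $c_1>0$ depends only on $\kappa$ and the profile.

*Crossing.* Keep $u$ fixed. Move $v$ from 0 to 1 and back through the successive endpoints of the stage-$i$ intervals. This takes fewer than $2^{i+2}$ steps.

By (4.2), the gap $D$ of such a step does not depend on $z$. It is zero between two consecutive stage-$i$ intervals, where the weights are constant. Across a stage-$i$ interval, it is at most $\frac12\cdot2^{-i}\cdot20\varepsilon_i$. The gaps thus total at most $20\varepsilon_i$.

At each step, choose the new value of $z$ so that $W$ decreases by exactly $D+\frac12e_pg_p^2$. This gives equality in (3.2). Since $Q\le0$, such a value of $z$ exists as long as the new $W$ is nonnegative. The total decrease of $W$ is at most
$$20\varepsilon_i+200\cdot2^ie_{P_i}.\tag{8.3}$$

By (8.1), we can choose the $P_i$ so that the phases are disjoint and the second term of (8.3) is at most $\frac12c_1L_i^{-\sigma}$. We then choose the $\varepsilon_i$ so that the first term obeys the same bound. By (8.2), every crossing is completed. The sequence thus visits $v=1$ infinitely often, and $Q'(1)=-6$. Hence (S) fails. □

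*Remark* 3. Regularity cannot be dropped from Theorem 6.1(i) or (ii) either. Let $e_p=1$ when $4^i\le p<2\cdot4^i$ for some $i$, and $e_p=0$ otherwise, so that $T_p\asymp p$. For each $i\ge1$, the indices $2\cdot4^i\le p<4^{i+1}$ leave room for one charging step and a stage-$i$ crossing. The crossing costs at most $20\varepsilon_i$, while the charge is positive and independent of the Cantor set. For sufficiently small $\varepsilon_i$, property (S) fails.

## 9. Conclusion

Among nondecreasing schedules, the uniform accuracy required in [1] is necessary on the class of KL objectives, even for convex potentials in two variables. It can be weakened in two directions. For regular potentials, it is needed only on average. For tame potentials, it can be relaxed to the extent set by the growth of definable functions. For a given Łojasiewicz exponent $1/s$ with $s\ge3$, finite length, convergence, and stationarity of the cluster points have distinct exact thresholds on regular potentials.

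Two questions are not settled here. The first is the exact condition for finite length under nonmonotone schedules. The second is the threshold for convergence on the full class $\mathscr C_s$, nonregular potentials included, which Theorems 6.1 and 6.3 place between $\kappa=1/(s-1)$ and $\kappa=2/s$.
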